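```latex
\documentclass[a4paper,11pt]{article}
\usepackage{a4wide,amssymb,amsmath,amsthm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\BB}{\mathcal{B}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\QQ}{\mathcal{Q}}
\newcommand{\WW}{\mathcal{W}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\df}{def}
\DeclareMathOperator{\Def}{Def}
\DeclareMathOperator{\re}{Re}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title{Crystallization and universal optimality for equal charged spheres
in three dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

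\begin{abstract}
We study equal hard spheres in $\R^3$ which carry charges $\pm1$ and interact
through a completely monotone function of the squared distance. The Coulomb
case is the restricted primitive model of ionic matter. We prove that, above a
finite pressure, the enthalpy has a unique minimizer among all periodic
configurations, and that this minimizer is the same for every potential. It is
the face-centred cubic lattice with a tetragonal charge pattern made of
alternating chains. We also bound the density of defects by the excess
enthalpy. The main ingredient is the solution of Born's problem on optimal
charges for all close packings at once.
\end{abstract}

\section{Introduction}

Why particles which interact through simple pair forces arrange themselves
periodically is one of the oldest open questions about solids, and very little
has been proved about it in three dimensions \cite{BL}. For ionic matter the
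question has two parts, since both the positions and the signs of the charges
have to order, and the forces have long range. The simplest model consists of
hard spheres of one size with charges $\pm1$ and Coulomb interaction. It is
known as the restricted primitive model.

\medskip

In this paper we determine the ground state of this model at every sufficiently
large pressure. No lattice, stacking or distribution of charges is assumed.
The same crystal is the unique ground state if the Coulomb potential is
replaced by any completely monotone function of the squared distance. It is
thus \textit{universally optimal} for the class of potentials of Cohn and Kumar
\cite{CK}, although the pressure threshold depends on the potential. Pressure
alone does not produce a crystal: there are uncountably many densest stackings,
almost all aperiodic, and on each of them the charges are frustrated. The
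stacking and the charge pattern are both selected by the interaction.

\medskip

Our starting point is the work of B\'etermin, Kn\"upfer and Nolte \cite{BKN} on
chains of alternating particles. They prove crystallization at high density for
the ionic potentials $|x|^{-p}\pm|x|^{-q}$, $p>q>1$, on the line. They ask about
higher dimensions and about Coulomb tails, and they propose that two-component
systems have a universal optimality of their own. We address these three
questions in $\R^3$, with the physical signs of the interaction and with the
common repulsion $|x|^{-p}$ replaced by its hard-core limit.

\medskip

The optimal distribution of charges on a fixed lattice is a problem of Born
\cite{Born}. B\'etermin and Kn\"upfer \cite{BK} reduced it to the minimization
of a translated theta function and solved it for orthorhombic lattices and for
the triangular lattice. In \cite{BFK} the lattice varies as well, and rock salt
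is shown to be optimal at high density among orthorhombic lattices. Theta
functions of layered structures with one species are compared in \cite{BP}.
The crystal which we obtain is known to physicists. It is the type-III
antiferromagnetic order of the face-centred cubic (fcc) lattice, it appears in
comparisons of Madelung constants \cite{MWZ}, and simulations of the restricted
primitive model find this tetragonal phase near close packing \cite{BVA,HLBD}.

\medskip

Without a lattice assumption, universal optimality for one species is known in
dimensions $8$ and $24$ \cite{CKMRV} and has been announced in the plane
\cite{OAI}. Planar ionic systems crystallize for short-range potentials
\cite{FK} and, by a recent preprint, for Coulomb forces with hard cores
\cite{Sq}. In three dimensions, Flatley and Theil \cite{FT} proved fcc
crystallization for one species with a three-body term, following \cite{Th}.
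The recent results \cite{LW,MN} on Riesz and Coulomb energies compare lattices.
We are not aware of an earlier crystallization theorem for the
three-dimensional restricted primitive model.

\medskip

Several tools are borrowed. We use the proof of the Kepler conjecture by Hales
and Ferguson \cite{H1,HF}, which is the only computer-assisted input, and a
theorem of Baernstein \cite{Ba}. The relaxation from signs to real charges goes
back to Luttinger and Tisza \cite{LT}. Our localization is the IMS formula
\cite{CFKS}, and the control of long bonds by short ones is in the spirit of
\cite{Th,FT}. The main new step is a convexity argument which treats all
stackings simultaneously.

\section{Setting and statement of main results}

\begin{definition}[Configurations and energy]\label{def}\leavevmode
\begin{enumerate}
\item A configuration is a nonempty locally finite set $X\subset\R^3$ with
charges $\sigma:X\to\{\pm1\}$, both periodic with respect to some lattice
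$\Gamma$. We write $N=\#(X/\Gamma)$, $V=|\R^3/\Gamma|$ and $\rho(X)=N/V$. The
configuration is admissible if distinct points have distance at least $1$.
\item A potential is a function
$f(r)=\int_{(0,\infty)}e^{-\alpha r^2}d\nu(\alpha)$, finite for $r>0$, where
$\nu\ne0$ is a nonnegative measure. The energy per particle is
\[
E_f(X):=\int\Big(\frac1N\sum_{x\in X/\Gamma}\ \sum_{y\in X\setminus\{x\}}
\sigma_x\sigma_y\,e^{-\alpha|x-y|^2}\Big)d\nu(\alpha),
\]
and the enthalpy at pressure $P$ is $E_f(X)+P/\rho(X)$.
\item The crystal $X_*$ is the fcc lattice $D$ with the charges $\sigma_*$,
where
\[
D:=\{n/\sqrt2:\ n\in\Z^3,\ n_1+n_2+n_3\text{ even}\},\qquad
\sigma_*(n/\sqrt2):=(-1)^{n_1+\lfloor n_3/2\rfloor}.
\]
\end{enumerate}
\end{definition}

The bracket in the definition of $E_f$ is at least $-1$, because Gaussians are
positive definite, and it decays exponentially as $\alpha\to\infty$. Hence
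$E_f(X)\in(-\infty,+\infty]$. It equals
$\frac1N\sum\sum\sigma_x\sigma_yf(|x-y|)$ whenever this sum converges
absolutely. For $f(r)=1/r$ it is the usual Ewald sum if $X$ is neutral and
$+\infty$ otherwise. All Riesz potentials $r^{-q}$, $q>0$, and all Yukawa and
Gaussian potentials are included. The lattice $\Gamma$ and the number $N$ are
arbitrary, and no constant below depends on them.

The crystal $X_*$ has density $\sqrt2$. Its horizontal rows of touching spheres
are alternating chains, and each sphere touches eight spheres of opposite charge
and four of the same charge. We will see that
\begin{equation}\label{mu}
E_f(X_*)=\int(\mu(\alpha)-1)\,d\nu(\alpha),\qquad
\mu(\alpha):=\prod_{n\ge1}\frac{(1-e^{-n\alpha})^4}{1-e^{-4n\alpha}}.
\end{equation}

We first consider the densest stackings. Let $\Lambda\subset\R^2$ be the
triangular lattice of unit spacing, $b$ the barycentre of one of its triangles,
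and $h=\sqrt{2/3}$. A \textit{close packing} is a congruent copy of
\[
Y=\bigcup_{n\in\Z}(\Lambda+s_nb)\times\{nh\},\qquad s_n\in\Z,\quad
|s_{n+1}-s_n|=1.
\]
The $n$-th layer is \textit{hexagonal} if $s_{n-1}=s_{n+1}$, and $Y_{\rm hex}$
is the union of the hexagonal layers. It is empty exactly when $Y$ is congruent
to $D$.

\begin{theorem}[Born's problem for all close packings]\label{thm-born}
For every $\alpha>0$ there is $\kappa_\alpha>0$, locally uniform in $\alpha$,
such that for every close packing $Y$ and every finitely supported
$u:Y\to\R$,
\begin{equation}\label{born}
\sum_{x,y\in Y}u_xu_y\,e^{-\alpha|x-y|^2}\ \ge\
\mu(\alpha)\sum_{x\in Y}u_x^2+\kappa_\alpha\sum_{x\in Y_{\rm hex}}u_x^2 .
\end{equation}
The constant $\mu(\alpha)$ is sharp, since
$\sum_{y\in D}\sigma_*(y)e^{-\alpha|x-y|^2}=\mu(\alpha)\sigma_*(x)$ for all
$x\in D$.
\end{theorem}

In our main result the positions are free. For $x\in X$, let $\df(x)$ be the
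infimum, truncated at $1$, of all $\eps$ with the following property: there is
a congruent copy of $X_*$ through $x$, each of whose points in the ball
$B_{5/2}(x)$ lies within $\eps$ of a point of $X$ with the same charge. Here and
below balls are open. Let $\Def(X)$ be the average of $\df$ over $X/\Gamma$.

\begin{theorem}[Crystallization and universal optimality]\label{thm-main}
For every potential $f$ there are $P_0,\kappa>0$ such that every admissible
configuration satisfies
\begin{equation}\label{main}
E_f(X)+\frac{P_0}{\rho(X)}\ \ge\ E_f(X_*)+\frac{P_0}{\sqrt2}+\kappa\Def(X).
\end{equation}
For every $P\ge P_0$, the crystal $X_*$ is the unique minimizer of the enthalpy
among admissible configurations, up to isometries.
\end{theorem}

At fixed density, \eqref{main} has the following consequence.

\begin{corollary}[Order at high density]\label{cor-dens}
Let $X$ be admissible with density $\rho\ge1$. If $E_f(X)$ does not exceed the
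energy of the dilate of $X_*$ with density $\rho$, then
$\Def(X)\le C(\sqrt2-\rho)$, where $C$ depends only on $f$.
\end{corollary}

We can also remove the hard core and return to the ionic potentials
$|x|^{-p}\pm|x|^{-q}$ of \cite{BKN}, now including the Coulomb tail $q=1$.

\begin{corollary}[Steep inverse power laws]\label{cor-soft}
Let $f(r)=r^{-q}$ with $q>0$, let $P\ge P_0$, and define on all configurations
\[
H_p(X):=\frac1N\sum_{x\in X/\Gamma}\sum_{y\ne x}|x-y|^{-p}+E_f(X)+\frac{P}{\rho(X)}.
\]
If $H_p(X_p)\le\inf H_p+o(1)$ as $p\to\infty$, then $\Def(X_p)\to0$.
\end{corollary}

\begin{remark}[Limits of the results]
Some pressure is necessary. In the Coulomb case $E_f(X_*)\approx-1.637$, while
the less dense caesium chloride structure has energy $\approx-1.763$. Our
threshold $P_0$ comes from a compactness argument and is not explicit.
Corollary \ref{cor-soft} is asymptotic, and we do not prove exact periodicity
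for finite $p$.
\end{remark}

Finally, we state the stability of densest packings which links the two
theorems. For $x\in X$, let $d_r(x)$ be the least $\eps$ for which there is a
close packing $Y\ni x$ with every point of $Y\cap B_r(x)$ within $\eps$ of $X$.

\begin{proposition}[Linear stability of densest packings]\label{prp}
For every $r\ge3$ there is $C_r$ such that every admissible configuration
satisfies
\[
\sum_{x\in X/\Gamma}\min\{1,d_r(x)\}\le C_r\big(V-N/\sqrt2\big).
\]
\end{proposition}

\section{Proofs}

The letters $C$ and $\kappa$ denote positive constants which may change from
line to line, and $\omega:=e^{2\pi i/3}$. Dual lattices include the factor
$2\pi$.

\subsection{Proof of Theorem \ref{thm-born}}\label{sec-born}

For $\beta>0$ define
$\theta_\beta(\cos\varphi):=\sum_{n\in\Z}e^{-\beta n^2}e^{in\varphi}$. By
Jacobi's triple product,
\begin{equation}\label{prod}
\theta_\beta(c)=C_\beta\prod_{n\ge1}(1+a_nc),\qquad
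a_n=\frac1{\cosh((2n-1)\beta)}\in(0,1).
\end{equation}
So $\theta_\beta,\theta_\beta',\theta_\beta''$ are positive on $[-1,1]$, and
$\log\theta_\beta$ is strictly concave. The function $\log\theta_\beta'$ is
concave, since $\theta_\beta'$ is a limit of polynomials with all zeros in
$(-\infty,-1)$. Moreover,
$\theta_\beta/\theta_\beta'=\big(\sum_n(c+1/a_n)^{-1}\big)^{-1}$ is increasing,
and it is concave by the concavity of harmonic means.

\medskip
\noindent\textit{Step 1: The fcc lattice.}
In this step let $\theta=\theta_{\alpha/2}$. For $k\in\R^3$ and
$c_l=\cos(k_l/\sqrt2)$,
\[
S_\alpha(k):=\sum_{v\in D}e^{-\alpha|v|^2}e^{ik\cdot v}
=\frac12\Big(\prod_{l=1}^3\theta(c_l)+\prod_{l=1}^3\theta(-c_l)\Big).
\]
We claim that $\min S_\alpha=\mu(\alpha)$, that the minimum is attained exactly
on the set $W$ where $(c_1,c_2,c_3)$ is a permutation of $(1,-1,0)$, and that
the Hessian is positive definite there.

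Use the variable $t=\sum_n\operatorname{artanh}(a_nc)\in[-t_0,t_0]$ and put
$g(t)=\frac12\sum_n\log(1-a_n^2c^2)$. Then $S_\alpha$ is a positive multiple of
\[
e^{g(t_1)+g(t_2)+g(t_3)}\cosh(t_1+t_2+t_3).
\]
We have $g'(t)=-c\,m(c^2)$, where $m(c^2)$ is the mean of the $a_n$ with weights
$a_n/(1-a_n^2c^2)$. The logarithmic derivative of such a weight with respect to
$c^2$ increases with $a_n$, so $m$ is nondecreasing. Hence the even function $g$
is strictly concave.

At a minimizer at most one $t_l$ lies in $(-t_0,t_0)$, since otherwise we could
vary two of them with fixed sum. If two of them equal $t_0$, then the third
equals $-t_0$, which minimizes both factors and is the only minimizer of the
second. The same holds with opposite signs. So up to a permutation $c_1=1$ and
$c_2=-1$. Then
$S_\alpha=\frac12\theta(1)\theta(-1)(\theta(c_3)+\theta(-c_3))$, which is
minimal only at $c_3=0$. By the triple product, the minimal value is
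\begin{equation}\label{mu2}
\theta(1)\theta(-1)\theta(0)=\theta_\alpha(-1)^2\,\theta_{2\alpha}(-1)=\mu(\alpha).
\end{equation}
At $(1,-1,0)$, strict log-concavity gives
$\partial_{c_1}S_\alpha<0<\partial_{c_2}S_\alpha$, and
$\partial_{c_3}^2S_\alpha>0$. The Hessian in $k$ is therefore diagonal and
positive, and the claim follows.

The set $W$ gives six characters of $D$. The real functions in their span form
the space $\WW$ of all functions
\[
n/\sqrt2\mapsto\sum_{l\in\Z/3}(-1)^{n_{l+1}}u_l(n_l),\qquad u_l(j+2)=-u_l(j).
\]
Since $\sigma_*\in\WW$, we obtain the last assertion of the theorem and
\eqref{mu}. We also record that
\begin{equation}\label{signs}
\text{if $\sigma\in\WW$ has values $\pm1$, then $(D,\sigma)$ is congruent to $X_*$.}
\end{equation}
Indeed, translations of $n$ by $2\Z^3$ change the signs of the three terms
independently. So at each $n$ exactly one term is nonzero, and
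$\sum_lu_l(n_l)^2=1$. The functions $1,(-1)^{n_1},(-1)^{n_2},(-1)^{n_3}$ are
linearly independent on $D$, so each $u_l^2$ is constant. Thus only one $u_l$ is
nonzero, and it is a shift of the periodic sequence $1,1,-1,-1$. A cyclic
permutation of the axes and a translation turn $\sigma$ into $\sigma_*$.

\medskip
\noindent\textit{Step 2: From stackings to a disc.}
From now on let $\theta=\theta_{2\alpha/3}$. Split $\Lambda^*$ into the classes
$\Lambda_j^*=\{\gamma:e^{i\gamma\cdot b}=\omega^j\}$, $j=0,1,2$. For $k\in\R^2$
put
\[
A_j(k):=\frac{2\pi}{\sqrt3\,\alpha}\sum_{\gamma\in\Lambda_j^*}e^{-|k+\gamma|^2/4\alpha},
\qquad
\psi_n(k):=\sum_{x\in\Lambda+s_nb}u_{(x,nh)}e^{ik\cdot x}.
\]
For $\gamma\in\Lambda_j^*$ we have
$\psi_n(k+\gamma)=\omega^{js_n}\psi_n(k)=:\psi^j_n(k)$. Let $T$ be the operator
$(T\psi)_n=\frac12(\psi_{n-1}+\psi_{n+1})$ on $\ell^2(\Z)$, so that $\theta(T)$
has the matrix $e^{-\alpha h^2(n-m)^2}$. By Fourier transformation in the
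layers, $\sum u_x^2$ and the left side of \eqref{born} are the averages, over
$k$ in the Voronoi cell of $\Lambda^*$, of
\begin{equation}\label{fibre}
\|\psi\|^2\qquad\text{and}\qquad
\sum_{j=0}^2A_j(k)\,\langle\psi^j,\theta(T)\psi^j\rangle .
\end{equation}

Fix $k$ and normalize $\|\psi\|=1$. Let $z=\sum_nz_n$, where $z_n$ is
$\psi_{n+1}\overline{\psi_n}$ if $s_{n+1}-s_n=1$ and its complex conjugate
otherwise. Then $|z|\le1$ and
\[
\langle\psi^j,T\psi^j\rangle=\re(\omega^jz)=:c_j(z).
\]
Since $\theta$ is uniformly convex and the $A_j$ are bounded below, the spectral
theorem shows that the second expression in \eqref{fibre} is at least
\begin{equation}\label{jensen}
F(k,z)+\kappa\sum_j\|(T-c_j)\psi^j\|^2,\qquad
F(k,z):=\sum_jA_j(k)\,\theta(c_j(z)).
\end{equation}
The function $F$ does not depend on the stacking. On the unit circle, Poisson
summation identifies $F(k,e^{i\varphi})$ with the function $S_\alpha$ of the
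stacking $s_n=n$, evaluated at $(-k,\varphi/h)$. Thus $F\ge\mu$ for $|z|=1$ by
Step 1.

In the next two steps we show that $F(k,z)>\mu$ if $|z|<1$ and $z$ is a critical
point of $F(k,\cdot)$. At such a point $\sum_jA_j\theta'(c_j)\omega^j=0$, that
is,
\begin{equation}\label{crit}
A_0\theta'(c_0)=A_1\theta'(c_1)=A_2\theta'(c_2).
\end{equation}

\medskip
\noindent\textit{Step 3: Critical points for $\alpha\ge\pi^2/8$.}
Here $\xi:=e^{-\alpha}<0.3$. Since $\sum c_j=0$, \eqref{crit} gives
$F=\sum_jA_j\big(\theta(c_j)-c_j\theta'(c_j)\big)$. In terms of the Chebyshev
polynomials, $\theta=1+2\sum_{n\ge1}\xi^{2n^2/3}T_n$. On $[-1,1]$ the function
$T_n-cT_n'$ vanishes for $n=1$, is at least $-3$ for $n=2$, and is always at
least $-(n^2+1)$. Hence
\[
\theta(c)-c\theta'(c)\ge1-6\xi^{8/3}-2\sum_{n\ge3}(n^2+1)\xi^{2n^2/3}
\ge1-0.81\,\xi-0.05\,\xi>1-\xi .
\]
Up to normalization, $\sum_jA_j$ is the heat kernel of the hexagonal torus
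$\R^2/\Lambda^*$. By Baernstein's theorem \cite{Ba}, it is minimal at the
barycentres of the triangles of $\Lambda^*$. Poisson summation and the product
formula for the cubic theta function \cite{BBG} then give
\[
\sum_jA_j(k)\ge\sum_{m,n\in\Z}\omega^{m-n}\xi^{m^2+mn+n^2}
=\prod_{n\ge1}\frac{(1-\xi^n)^3}{1-\xi^{3n}}\ge\frac{\mu(\alpha)}{1-\xi}.
\]
The last inequality follows by comparing factors with \eqref{mu}. So $F>\mu$.

\medskip
\noindent\textit{Step 4: Critical points for $\alpha\le\pi^2/8$.}
Put $\tau:=3\pi^2/(8\alpha)\ge3$ and $Z:=\sqrt2(\pi/\alpha)^{3/2}$. Poisson
summation, applied to $\theta$ and to \eqref{mu2}, gives
\begin{equation}\label{poisson}
\theta(\cos\pi x)=\sqrt{\frac{3\pi}{2\alpha}}\sum_{n\in\Z}e^{-\tau(x+2n)^2},
\qquad \mu(\alpha)\le1.001\cdot4Ze^{-5\tau/3}.
\end{equation}
The point $-k$ lies in a triangle of $\Lambda^*$, which has side $4\pi/\sqrt3$
and one vertex $\gamma_j$ in each class. Let $w=(w_0,w_1,w_2)$ be the
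barycentric coordinates of $-k$. Then
$\sum w_j|k+\gamma_j|^2=\frac{16\pi^2}3\sum_{i<j}w_iw_j$. Keeping one term of
each $A_j$, we get
\begin{equation}\label{logA}
\sum_jw_j\log A_j\ge\log\frac{2\pi}{\sqrt3\,\alpha}-\frac{32}9\tau\sum_{i<j}w_iw_j .
\end{equation}
With $\ell:=\theta/\theta'$, the identity \eqref{crit} yields
\[
\log F=\sum_jw_j\log A_j+\Psi(z),\qquad
\Psi(z):=\sum_jw_j\log\theta'(c_j(z))+\log\sum_j\ell(c_j(z)).
\]
By the remarks after \eqref{prod}, $\Psi$ is concave on the closed disc. So
$\Psi(z)\ge\Psi(z')$ for some $z'$ with $|z'|=1$. After relabelling the indices,
the numbers $c_j'=c_j(z')$ are
\[
c_0'=\cos\pi(1-y),\quad c_1'=\cos\pi(\tfrac13+y),\quad
c_2'=\cos\pi(\tfrac13-y),\qquad|y|\le\tfrac13 .
\]
Put $r_j=\ell(c_j')/\sum_i\ell(c_i')$. Then $r_0\le\frac13$ because $c_0'$ is
the smallest, and
\[
\Psi(z')=\sum_jw_j\log\theta(c_j')-\sum_jw_j\log r_j .
\]
In \eqref{poisson} we keep the two largest terms for $j=0$ and the largest term
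for $j=1,2$. With $t=w_0-\frac12$, $d=w_1-w_2$ and \eqref{logA}, this gives
\begin{align*}
\log\frac FZ+\frac{5\tau}3\ \ge\ &
\Big[\tau\Big(\frac83t^2+\frac89d^2-\frac23yd-y^2\Big)+w_0\log\cosh2\tau y\Big]\\
&+\Big[w_0\log2-\sum_jw_j\log r_j\Big].
\end{align*}

For $x>0$, the function $x^{-1}\log\cosh x$ increases and $x^{-2}\log\cosh x$
decreases. Hence $\log\cosh2\tau y\ge3(\log\cosh2)\,\tau y^2\ge3.9\,\tau y^2$.
We also have
\[
(3.9w_0-1)y^2\ge0.95y^2-1.3|ty|\ge\tfrac12y^2-t^2,\qquad
\tfrac23|yd|\le\tfrac12y^2+\tfrac29d^2 .
\]
So the first bracket is at least $\tau(\frac53t^2+\frac23d^2)\ge5t^2+2d^2$.

Let $I(w|r)=\sum w_j\log(w_j/r_j)$ be the relative entropy, and let
$w^*=(\frac12,\frac14,\frac14)$. The second bracket equals
$\log4-I(w|w^*)+I(w|r)$. From $\log x\le x-1$ we get $I(w|w^*)\le4t^2+2d^2$.
Pinsker's inequality gives $I(w|r)\ge2(w_0-r_0)^2\ge2(t+\frac16)_+^2$.
Altogether,
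\[
\log\frac{F}{4Ze^{-5\tau/3}}\ge t^2+2\big(t+\tfrac16\big)_+^2\ge\frac1{54},
\]
and $F>\mu$ by \eqref{poisson}.

\medskip
\noindent\textit{Step 5: Conclusion.}
By Steps 2--4, $F\ge\mu$ on the closed disc and $F>\mu$ in its interior. By
compactness, $F\ge\mu+\kappa$ for $|z|\le\frac12$. If the $n$-th layer is
hexagonal, say $s_{n\pm1}=s_n+e$ with $e=\pm1$, then
\[
\omega^{-js_n}\big((T-c_j)\psi^j\big)_n
=\omega^{ej}(T\psi)_n-\tfrac12(\omega^jz+\omega^{-j}\bar z)\psi_n .
\]
Projecting onto the character $j\mapsto\omega^{-ej}$, we find
$\sum_j|((T-c_j)\psi^j)_n|^2\ge\frac34|z|^2|\psi_n|^2$. Thus for every $z$ the
quantity \eqref{jensen} is at least
$\mu+\kappa\sum_{n\text{ hexagonal}}|\psi_n|^2$, with $\kappa$ locally uniform
in $\alpha$. Averaging over $k$ proves \eqref{born}. \qed

\subsection{Proof of Proposition \ref{prp}}

We use two published results, rescaled to spheres of unit diameter. The twelve
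neighbours of a point in a close packing form a cuboctahedron or, in a hexagonal
layer, a twisted cuboctahedron. We call these the two \textit{patterns}. A
packing is saturated if no sphere can be added.
\begin{itemize}
\item[(H1)] (\cite[Sections 1 and 5]{H1}, \cite{HF}.) Each point $x$ of a
saturated packing has a decomposition star, which records the positions of the
nearby points relative to $x$. The stars form a compact space. On it there is a
continuous function $\Delta\ge0$ (a positive multiple of the maximal score minus
the score) such that the volumes of the Voronoi cells satisfy
\[
\sum_{|x|\le r}\big(|\mathrm{Vor}(x)|-1/\sqrt2-\Delta(x)\big)\ge-Cr^2
\qquad(r\ge1).
\]
The function $\Delta$ vanishes only if the other points within distance $1.255$
of the centre form one of the two patterns.
\item[(H2)] (\cite[Section 1.3]{H2}.) A nonempty packing in which every point is
surrounded by one of the two patterns is a close packing.
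\end{itemize}
Every point of space lies within $1/\sqrt2$ of any given close packing. Hence,
if $d_r(x)\le\frac1{20}$, the hard core implies that every point of
$X\cap B_{r-1}(x)$ is matched with a point of the approximating packing $Y$. We
call two points of $X$ \textit{bonded} if their distance is less than $1.2$.
Under this matching, bonds correspond exactly to contacts of $Y$. Put
$V_{\rm ex}:=V-N/\sqrt2$.

\medskip
\noindent\textit{Step 1: Large distortions.}
We claim that for all $r,\eps>0$,
\begin{equation}\label{count}
\#\{x\in X/\Gamma:\ d_r(x)>\eps\}\le C_{r,\eps}V_{\rm ex}.
\end{equation}
Add points periodically until the packing is saturated, with $N'$ points per
period. By (H1), $V_{\rm ex}\ge(N'-N)/\sqrt2+\sum\Delta(x)$, where the sum runs
over one period. There are $r',\eps'>0$ such that $d_r(x)\le\eps$ whenever
$B_{r'}(x)$ contains no added point and no point with $\Delta>\eps'$. Otherwise,
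a local limit of counterexamples with $r'\to\infty$ and $\eps'\to0$ would have
one of the two patterns at every point by (H1), and would contradict (H2). This
proves \eqref{count}.

\medskip
\noindent\textit{Step 2: Bond lengths.}
Let $e(x)\ge0$ be the sum of $|x-y|-1$ over the bonds at $x$. A close packing
tiles space by regular tetrahedra and octahedra, of volumes $\sqrt2/12$ and
$\sqrt2/3$. Eight tetrahedra and six octahedra meet at each vertex. Both solids
are infinitesimally rigid, so near the regular shape their $6$, respectively
$12$, edge lengths are smooth coordinates up to congruence. By symmetry and
scaling, the partial derivatives of the volume are equal and positive at the
regular shape. Thus a nearly regular cell with edges $l_i\ge1$ exceeds the
regular volume by at least $\kappa\sum(l_i-1)$.

Fix a small $\eps_0$ and call $x$ good if $d_{10}(x)\le\eps_0$. Near a good
point, the matched points of $X$ span slightly deformed cells. These still form
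a tiling, because all faces are triangles. The cells are the tetrahedral and
octahedral subgraphs of the bond graph, so they do not depend on the
approximating packing. In particular, all cells with a good vertex have disjoint
interiors. Share the volume of each such cell equally among its vertices. A good
point $x$ receives at least
\[
\frac84\cdot\frac{\sqrt2}{12}+\frac66\cdot\frac{\sqrt2}3+\kappa\,e(x)
=\frac1{\sqrt2}+\kappa\,e(x).
\]
The other points are counted by \eqref{count}, and $e$ is bounded. Therefore
\begin{equation}\label{bonds}
\sum_{x\in X/\Gamma}e(x)\le CV_{\rm ex}.
\end{equation}

\medskip
\noindent\textit{Step 3: Small distortions.}
Let $d_{r+5}(x)\le\eps_0$ with approximating packing $Y$, and put
$\bar e=\sum_{|y-x|\le r+3}e(y)$. For each cell of $Y$ meeting $B_r(x)$, some
proper rigid motion maps its vertices to within $C\bar e$ of the matched points.
For cells with a common face, these motions differ by at most $C_r\bar e$ on
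$B_{r+2}(x)$. Any two of the cells are joined by a chain of boundedly many cells
with common faces. So one motion serves for all of them, and
$d_r(x)\le C_r\bar e$. We sum over such $x$ using \eqref{bonds}, and count the
remaining points by \eqref{count}. \qed

\subsection{Proof of Theorem \ref{thm-main}}

\noindent\textit{Step 1: Removal of long waves.}
Let $G_\alpha(x)=e^{-\alpha|x|^2}$, so that
$\widehat G_\alpha(k)=(\pi/\alpha)^{3/2}e^{-|k|^2/4\alpha}$. Fix a smooth radial
function $0\le\zeta\le1$ which equals $1$ on $B_{1/2}$ and $0$ outside $B_1$. For
$\alpha>1$ put $G_\alpha^\flat=G_\alpha$. For $\alpha\le1$ put
\[
\widehat{G^\flat_\alpha}:=(1-\zeta)\widehat G_\alpha
+\zeta\,(\pi/\alpha)^{3/2}e^{-1/4\alpha}\ \le\ \widehat G_\alpha .
\]
The functions $G_\alpha^\flat$, $\alpha\le1$, are bounded in the Schwartz space.
Hence the radial kernel
\[
K(x):=\int\big(G_\alpha^\flat(x)-\mu(\alpha)\mathbf 1_{x=0}\big)\,d\nu(\alpha)
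\]
is finite and smooth away from $0$, and $K$ and $\nabla K$ decay faster than any
power. Since $G_\alpha-G_\alpha^\flat$ is positive definite, \eqref{mu} gives
\begin{equation}\label{Q}
N\big(E_f(X)-E_f(X_*)\big)\ge\QQ(X):=\sum_{x\in X/\Gamma}\sum_{y\in X}\sigma_x\sigma_yK(x-y).
\end{equation}

The inequality \eqref{born} remains true for $G_\alpha^\flat$. Indeed, for
$\alpha\le1$ the second expression in \eqref{fibre} is replaced by
\[
\frac2{\sqrt3}\sum_{\gamma\in\Lambda^*}\int_\R\widehat{G_\alpha^\flat}(k+\gamma,k_3)
\Big|\sum_n\psi_n(k+\gamma)e^{inhk_3}\Big|^2\frac{dk_3}{2\pi}.
\]
For $|k|\ge1$ nothing has changed. For $|k|<1$ we keep only $\gamma=0$ and
$|k_3|\le\pi/h$. This leaves at least
$Ze^{-\tau-1/4\alpha}\|\psi\|^2\ge2\mu\|\psi\|^2$, by \eqref{poisson}.
Integrating in $\alpha$, we obtain on every close packing
\begin{equation}\label{bornK}
\sum_{x,y\in Y}u_xu_yK(x-y)\ge\kappa\sum_{x\in Y_{\rm hex}}u_x^2 .
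\end{equation}
Similarly, $S_\alpha(k)=\sqrt2\sum_{\gamma\in D^*}\widehat G_\alpha(k+\gamma)$
changes only where $\dist(k,D^*)<1$, and its new value there is at least $2\mu$.
The points of $W$ have distance $\pi\sqrt{5/2}$ from $D^*$. By Step 1 of Section
\ref{sec-born}, the smooth function
$\widehat K_D(k):=\sum_{v\in D}K(v)e^{ik\cdot v}$ is therefore nonnegative,
vanishes exactly on $W$, and has positive definite Hessian there.

\medskip
\noindent\textit{Step 2: A sum of squares.}
Let $D_0=D\cap B_{5/2}$, which contains a full period of the functions in $\WW$.
Let $(t_l)$ be a basis of the orthogonal complement of $\WW|_{D_0}$ in
$\R^{D_0}$. The trigonometric polynomials $\hat t_l$ vanish on $W$. After
multiplying them by a small constant, we have
$\sum_l|\hat t_l|^2\le\frac12\widehat K_D$. By the Morse lemma and a partition
of unity by squares, $\widehat K_D-\sum_l|\hat t_l|^2$ is a finite sum of
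squares of smooth functions on $\R^3/D^*$. Thus $\widehat K_D=\sum_i|\hat b_i|^2$
for finitely many rapidly decaying functions $b_i$ on $D$, which include the
$t_l$.

Let $M(v,w)$ be the average of $\re\sum_ib_i(Sv)\overline{b_i(Sw)}$ over the $48$
linear symmetries $S$ of $D$. This kernel is positive semidefinite, invariant
under these symmetries and rapidly decaying in $|v|+|w|$, and
\begin{equation}\label{sos}
\sum_{m\in D}M(v-m,w-m)=K(v-w).
\end{equation}
Suppose that $u:D\to\R$ is bounded and has values $\pm1$ on $D_0$, and that
$u|_{D_0}$ is not part of a copy of $X_*$. By \eqref{signs}, some $t_l$ is not
orthogonal to $u$. There are finitely many sign patterns on $D_0$, so
\begin{equation}\label{gap}
\sum_{v,w\in D}M(v,w)u_vu_w\ge\kappa .
\end{equation}

\medskip
\noindent\textit{Step 3: Localization.}
Let $R\ge10$ be a length to be chosen later. Constants do not depend on $R$
unless indicated. Let $\BB$ be the set of $x\in X$ with $d_{10R}(x)>R^{-2}$. Let
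$\HH$ be the set of $x\in X$ whose bonded neighbours, with their mutual bonds,
form the graph of the twisted cuboctahedron. Put $\DD=\BB\cup\HH$. Let $n_B$,
$n_H$ and $n_Z$ be the numbers of points per period in $\BB$, in $\HH$, and
within distance $4R$ of $\DD$, and let
\[
\Sigma:=\sum_{x\in X/\Gamma}\min\{1,d_{10R}(x)\}.
\]
If $x\notin\BB$ lies within $4R$ of $\HH$, its approximating packing has a
hexagonal layer within distance $4R+1$. Then $B_{6R}(x)$ contains at least
$\kappa R^2$ points of $\HH$. Double counting gives
\begin{equation}\label{zone}
n_Z\le CR^3n_B+CR\,n_H,\qquad\text{and clearly}\quad n_B\le R^2\Sigma .
\end{equation}

Take $0\le\chi\in C_c^\infty(B_1)$ with $\int\chi^2=1$, and set
\[
\chi_t(x)=R^{-3/2}\chi\Big(\frac{x-t}R\Big),\quad
U=\{t\in\R^3:\dist(t,\DD)<2R\},\quad
\chi_\infty=\Big(\int_{\R^3\setminus U}\chi_t^2\,dt\Big)^{1/2}.
\]
The function $\chi_\infty$ vanishes within distance $R$ of $\DD$ and equals $1$
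beyond distance $3R$. By the Cauchy--Schwarz inequality,
\[
0\le1-\chi_\infty(x)\chi_\infty(y)-\int_U\chi_t(x)\chi_t(y)\,dt
\le\frac12\int_{\R^3}|\chi_t(x)-\chi_t(y)|^2dt\le\frac{C|x-y|^2}{R^2}.
\]
The expression being estimated vanishes if both $x$ and $y$ are farther than
$3R$ from $\DD$. With $u:=\chi_\infty\sigma$ we obtain
\begin{equation}\label{ims}
\QQ(X)\ge\QQ_1+\QQ_2-CR^{-2}n_Z,
\end{equation}
where
\[
\QQ_1=\int_{U/\Gamma}\sum_{x,y\in X}\sigma_x\sigma_y\chi_t(x)\chi_t(y)K(x-y)\,dt,
\qquad
\QQ_2=\sum_{x\in X/\Gamma}\sum_{y\in X}u_xu_yK(x-y).
\]

\medskip
\noindent\textit{Step 4: Near the defects.}
Suppose that $B_R(t)$ contains a point of $X\setminus\BB$. We can then move all
points of $X\cap B_R(t)$ by at most $R^{-2}$ onto a close packing, and the points
of $\HH$ go to hexagonal layers. This changes the integrand of $\QQ_1$ by at
most $CR^{-2}\sum_x\chi_t(x)^2$, and \eqref{bornK} applies. Otherwise all points
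of $X\cap B_R(t)$ lie in $\BB$, and the integrand is at least
$-C\sum_x\chi_t(x)^2$. In both cases it is at least
\[
\sum_x\chi_t(x)^2\big(\kappa\mathbf 1_\HH(x)-C\mathbf 1_\BB(x)-CR^{-2}\big).
\]
Since $\int_U\chi_t(x)^2dt=1$ for $x\in\HH$, integration gives
\begin{equation}\label{Q1}
\QQ_1\ge\kappa n_H-Cn_B-CR^{-2}n_Z .
\end{equation}

\medskip
\noindent\textit{Step 5: Away from the defects.}
Here $X$ is locally close to $D$, but there need not be a global reference
lattice. We transfer the squares of Step 2 to $X$ one at a time.

For $x\in X$, choose an orthogonal matrix $O_x$ which minimizes the largest
distance from a point of $x+O_x(D\cap B_3)$ to $X$. Let $\delta(x)$ be this
distance, truncated at $1$. If $\dist(x,\DD)>3$, the approximating packing of
$x$ agrees with an fcc lattice in $B_3(x)$, so that
\begin{equation}\label{delta}
\delta(x)\le d_{10R}(x)\le R^{-2}.
\end{equation}
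For $m,y\in X$, let $\pi_my$ be a point of $D$ nearest to $O_m^{-1}(y-m)$. All
these choices are made periodically. Each map $\pi_m$ is boundedly many-to-one.
Define
\[
\widetilde K(x,y):=\sum_{m\in X}M(\pi_mx,\pi_my).
\]
We claim that for every $x\in X$,
\begin{equation}\label{transfer}
\sum_{y\in X}|\widetilde K(x,y)-K(x-y)|\le C\sum_{y\in X}\frac{\delta(y)}{(1+|x-y|)^8}.
\end{equation}

For integers $r\ge1$ put $\eta_r=C_1r\sum_{|y-x|\le C_1r}\delta(y)$, where $C_1$
is a large absolute constant. Suppose that $\eta_r\le\frac1{10}$. Then for every
$v\in D$ with $|v|\le r+1$ there are $y\in X$ and a symmetry $S_y$ of $D$ with
\begin{equation}\label{chart}
|y-x-O_xv|\le\eta_r,\qquad\|O_yS_y-O_x\|\le\eta_r/r .
\end{equation}
To see this, follow a shortest nearest-neighbour path from $0$ to $v$, which has
at most $Cr$ steps. For a step $e$, pass from the current point $y$ to the point
$y'\in X$ within $\delta(y)$ of $y+O_yS_ye$. Both $O_y$ and $O_{y'}$ map the
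twelve unit vectors of $D$ to within $2\delta(y)+\delta(y')$ of the twelve bond
vectors at $y'$. Hence $\|O_{y'}S_{y'}-O_yS_y\|\le C(\delta(y)+\delta(y'))$ for a
suitable $S_{y'}$. Adding these errors along the path proves \eqref{chart}.

By \eqref{chart} and the hard core, $\pi_x$ is injective on $X\cap B_r(x)$, its
image contains $D\cap B_{r-1}$, and each $y\in X\cap B_r(x)$ satisfies
\eqref{chart} with $v=\pi_xy$. For $m,y\in X\cap B_r(x)$, the vector
$O_m^{-1}(y-m)$ lies within $4\e_r<\frac12$ of $S_m(\pi_xy-\pi_xm)$. The latter
point is therefore $\pi_my$, and
\[
M(\pi_mx,\pi_my)=M(-\pi_xm,\ \pi_xy-\pi_xm).
\]
By rapid decay, the terms with $m$ or $y$ outside the ball contribute at most
$Cr^{-10}$, both for $X$ and for $D$. By \eqref{sos}, the left side of
\eqref{transfer} is thus at most
\[
Cr^{-10}+\sum_{y\in X\cap B_r(x)}|K(\pi_xy)-K(y-x)|
\le Cr^{-10}+C\sum_{j\le r}j^{-10}\eta_j .
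\]
Here we used \eqref{chart} with radius $j$ for $j-1\le|y-x|<j$. Take the largest
$r$ with $\eta_r\le\frac1{10}$, so that $r^{-10}\le C(r+1)^{-10}\eta_{r+1}$, or
let $r\to\infty$ if there is no largest one. If $\eta_1>\frac1{10}$, use instead
that the left side of \eqref{transfer} is bounded. In all cases it is at most
$C\sum_{j\ge1}j^{-10}\eta_j$, which proves \eqref{transfer}.

Now sum \eqref{transfer} over the points $x\in X/\Gamma$ with $u_x\ne0$. By
\eqref{delta}, the points $y$ with $\dist(y,\DD)>3$ contribute at most $C\Sigma$.
There are at most $C(n_H+n_B)$ other points per period, and their distance from
the support of $u$ is at least $R-3$. Hence
\[
\QQ_2\ge\sum_{m\in X/\Gamma}\ \sum_{x,y\in X}M(\pi_mx,\pi_my)u_xu_y
-C\Sigma-CR^{-5}(n_H+n_B).
\]
Every inner sum is nonnegative. If $\dist(m,\DD)\ge4R$, then each point of $D_0$
has exactly one preimage under $\pi_m$, and $u=\sigma$ there. Let $n_Q$ be the
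number per period of such $m$ for which the resulting charges on $D_0$ are not
part of a copy of $X_*$. By \eqref{gap},
\begin{equation}\label{Q2}
\QQ_2\ge\kappa n_Q-C\Sigma-CR^{-5}(n_H+n_B).
\end{equation}

\medskip
\noindent\textit{Step 6: Conclusion.}
Combining \eqref{zone}, \eqref{ims}, \eqref{Q1} and \eqref{Q2}, we get
\[
\QQ(X)\ge\kappa n_Q+(\kappa-C/R)\,n_H-C_R\Sigma .
\]
Fix $R$ so large that $C/R\le\kappa/2$. By Proposition \ref{prp}, there is $P_0$
such that
\[
\QQ(X)+P_0\big(V-N/\sqrt2\big)\ge\kappa\,(n_Q+n_H+\Sigma).
\]
A point which is counted neither in $n_Z$ nor in $n_Q$ satisfies
$\df(x)\le\delta(x)\le d_{10R}(x)$. By \eqref{zone}, we conclude that
\begin{equation}\label{final}
\QQ(X)+P_0\big(V-N/\sqrt2\big)\ge\kappa N\Def(X).
\end{equation}
Together with \eqref{Q}, this is \eqref{main}.

Since $V\ge N/\sqrt2$, the crystal $X_*$ minimizes the enthalpy for every
$P\ge P_0$. Any minimizer has $n_H=\Sigma=0$, and so $\delta\equiv0$. By
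\eqref{chart}, its positions are congruent to $D$. Then $V=N/\sqrt2$ and
$\QQ(X)\le0$. The periodic function $\sigma$ is a finite sum of characters of
$D$, and $\QQ(X)=N\sum_k|\hat\sigma(k)|^2\widehat K_D(k)$. Hence $\sigma\in\WW$,
and \eqref{signs} completes the proof. \qed

\subsection{Proof of Corollaries \ref{cor-dens} and \ref{cor-soft}}

Since $|\alpha\mu'(\alpha)|\le Ce^{-\alpha/2}$, the function
$\lambda\mapsto E_f(\lambda X_*)=\int(\mu(\lambda^2\alpha)-1)\,d\nu(\alpha)$ is
Lipschitz on $[1,2]$. Corollary \ref{cor-dens} therefore follows from
\eqref{main}.

For Corollary \ref{cor-soft}, the competitor $(1+p^{-1/2})X_*$ shows that
$\inf H_p\le E_f(X_*)+P/\sqrt2+o(1)$. The inequality \eqref{Q} does not use the
hard core. So $X=X_p$ satisfies
\[
\mathcal G(X):=\sum_{x\in X/\Gamma}\sum_{y\ne x}|x-y|^{-p}+\QQ(X)
+P\big(V-N/\sqrt2\big)\le o(1)N .
\]
Fix $0<\eta<\frac12$, and suppose that the minimal distance $d$ in $X$ is less
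than $1-\eta$. Since $|K(x)|\le C|x|^{-q}$ for $0<|x|\le1$, we have
$\sum_y|K(x-y)|\le Cd^{-q-3}$ for all $x\in X$. Deleting the $\Gamma$-orbit of
one point of a closest pair lowers $\mathcal G$ by at least
$d^{-p}-Cd^{-q-3}-P$. This exceeds $1$ if $p$ is large, depending on $\eta$.

After some number $k$ of such deletions, the remaining set $X'$ is empty or
$X''=X'/(1-\eta)$ is admissible. From $\QQ(X')\ge-CN$ we get $V\le CN$. The
dilation therefore changes $\QQ+PV$ by at most $C\eta N$. Applying
\eqref{final} to $X''$ gives
\[
k+\kappa(N-k)\Def(X'')\le\big(o(1)+C\eta\big)N,
\]
where the second term is absent if $X'$ is empty. The defect in $X$ of a
surviving point exceeds its defect in $X''$ by at most $C\eta$. Hence
$\limsup_{p\to\infty}\Def(X_p)\le C\eta$, and $\eta$ was arbitrary. \qed

\end{document}
```

Correction: in Step 5 of Section 3.3, `4\e_r<\frac12` should read `4\eta_r<\frac12`.
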